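# Subdifferentials of scalarization functionals and the Fermat rule for general domination sets beyond Asplund spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao and Tammer computed the subdifferentials of Gerstewitz' scalarization functional and deduced a coderivative Fermat rule for nonconvex domination sets. They assumed that all spaces are Asplund and that the domination set has a scalarization direction. We first extend their subdifferential formulas and Lipschitz criterion to arbitrary Banach spaces, for closed sets with a local property called asymptotic fragmentability, which is automatic in Asplund spaces. We then prove the Fermat rule, under the same sequential normal compactness (SNC) alternative, for asymptotically fragmented domination sets that admit approximate shifts. Neither space has to be Asplund, and no scalarization direction is needed. Finally, we prove a converse for closed subsmooth, in particular convex, domination sets. For such a set, the rule holds for all closed-graph objectives if and only if, at the origin, the set is asymptotically fragmented and SNC and its Clarke tangent cone is not a linear subspace.

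**Key Words:** Domination sets; Fermat rule; Fragmentability; Scalarization functionals; Sequential normal compactness.

**Mathematics subject classifications (MSC 2020):** 90C29, 49J52, 90C48, 46B22

## 1 Introduction

This paper carries the optimality conditions of Bao and Tammer [4] from Asplund spaces to Banach spaces, under a local condition on the sets involved. It also determines exactly which subsmooth domination sets admit these conditions.

Let $F:X\rightrightarrows Y$ have closed graph and let $\Theta\subseteq Y$ be closed with $0\in\Theta$. A pair $(\bar x,\bar y)\in\operatorname{gph}F$ is a *$\Theta$-minimal solution* of $F$ if $F(X)\cap(\bar y-\Theta)=\{\bar y\}$. We say that the *Fermat rule* holds there if
$$\exists\,y^*\neq0:\qquad y^*\in-N(0;\Theta)\quad\text{and}\quad -y^*\in D_M^*F^{-1}(\bar y,\bar x)(0). \tag{1}$$
Here $N$ is the limiting normal cone and $D^*_M$ the mixed coderivative. Condition (1) implies $0\in D_N^*F(\bar x,\bar y)(y^*)$.

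For convex cones, Zheng and Ng [17] obtained rules of this type with Clarke normals in Banach spaces, and with the smaller limiting normal cones in Asplund spaces; see also [2]. In [3], Bao and Mordukhovich treated asymptotically closed domination sets in Asplund spaces. Bao and Tammer computed the subdifferentials of the functional from [12] in [4, Theorem 3.1]. They used the formula to prove (1), with the normalization $y^*(\mathbf k)=1$, in [4, Theorem 4.5].

These limiting rules rest on the extremal principle, whose validity for all closed sets characterizes Asplund spaces [14]. Accordingly, recent extensions such as [8] pass to Clarke normals outside that class, while [11] modifies the subdifferential. In vector optimization, however, one of the sets is fixed by the decision maker. It is therefore natural to ask what this particular set must satisfy. We obtain the following answers.

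- The Fermat rule holds in arbitrary Banach spaces under the SNC alternative of [4], if $\Theta$ is asymptotically fragmented and admits approximate shifts (Theorem 4.2). A constraint set may be added if it is asymptotically fragmented too (Theorem 4.3).
- For subsmooth sets, asymptotic fragmentability is the exact replacement for the Asplund property. The subsmooth domination sets for which (1) holds for every objective are characterized completely (Theorem 5.4).

For example, the rule holds for the cone $\{y\mid\int y_+\ge2\int y_-\}$ in $L^\infty$ and fails for it in $L^1$. The cone is solid in both spaces, and neither space is Asplund.

Section 2 collects the notions we use. Section 3 introduces asymptotic fragmentability and studies scalarization functionals. Section 4 contains the optimality conditions, Section 5 their converses, and Section 6 our conclusions.

## 2 Preliminaries

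### 2.1 Domination sets and scalarization

All spaces are real Banach spaces, and products carry the sum norm. We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls, $B(m,t)$ for a closed ball in a metric space, and $d(\cdot,A)$ for the distance to $A$. We also put
$$\sigma_K(y):=\sup_{y^*\in K}y^*(y),\qquad C^+:=\{y^*\mid y^*\ge0\text{ on }C\},\qquad H_\lambda(\mathbf k):=\{y^*\mid y^*(\mathbf k)=\lambda\}.$$
The sets $A$, $\Theta$, $\Omega$ and $\operatorname{gph}F$ are always closed, and $0\in\Theta$. The results of Section 4 are local, so they cover locally closed data after intersection with small closed balls.

Following [4], $\operatorname{dir}(A)$ is the set of all $\mathbf k\ne0$ such that $A+\mathbb R_+\mathbf k\subseteq A$ and $A$ contains no line parallel to $\mathbf k$. For such a scalarization direction, Gerstewitz' functional is
$$\varphi_{A,\mathbf k}(y):=\inf\{t\in\mathbb R\mid y\in t\mathbf k-A\}.$$
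Its epigraph is the closed set $\{(y,t)\mid t\mathbf k-y\in A\}$, and $\varphi_{A,\mathbf k}(y+t\mathbf k)=\varphi_{A,\mathbf k}(y)+t$.

**Definition 2.1. (approximate shifts).** $\Theta$ *admits approximate shifts* if there are $z_j\to0$ with $-z_j\notin\Theta$ such that, for every $R>0$,
$$\sup\{d(\theta+z_j,\Theta)\mid\theta\in\Theta,\ \|\theta\|\le R\|z_j\|\}=o\big(d(-z_j,\Theta)\big).$$

**Remark 2.2. (sufficient conditions).** Each of the following conditions gives approximate shifts.

(a) $\mathbf k\in\operatorname{dir}(\Theta)$ and $\varphi_{\Theta,\mathbf k}(0)=0$. Take $z_j=\mathbf k/j$.

(b) $\Theta$ is asymptotically closed as in [3]: $(\Theta+z_j)\cap V\subseteq\Theta\setminus\{0\}$ for a neighborhood $V$ of $0$ and some $z_j\to0$.

(c) $\mathbf k$ is Clarke tangent to $\Theta$ at $0$, and $d(-t_j\mathbf k,\Theta)\ge\beta t_j$ for some $\beta>0$ and $t_j\downarrow0$. Take $z_j=t_j\mathbf k$.

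**Example 2.3.** The set $\Theta=\{y\in\mathbb R^3\mid y_1\ge-|y_2|,\ |y_3|\le y_1^2\}$ admits the approximate shifts $z_j=(1/j,0,0)$. Indeed, the supremum is at most $R^2/j^2$, while $d(-z_j,\Theta)\ge1/(2j)$.

However, (a) and (b) fail. If translation by $(a,b,c)$ keeps both points $(-a,|a|,\pm a^2)$ in $\Theta$, then $a=c=0$. If it also keeps $(-|b|,-b,0)$ in $\Theta$, then $b=0$.

### 2.2 Generalized differentiation in Banach spaces

We use the Banach space definitions of [13, Chapter 1]. In Asplund spaces they agree with those of [4]. For $\varepsilon\ge0$, the set of $\varepsilon$-normals to $A$ at $a\in A$ is
$$\widehat N_\varepsilon(a;A):=\Big\{y^*\ \Big|\ \limsup_{A\ni u\to a}\frac{y^*(u-a)}{\|u-a\|}\le\varepsilon\Big\},$$
and $\widehat N:=\widehat N_0$ is the regular normal cone. Consider sequences $\varepsilon_j\downarrow0$, $A\ni a_j\to a$ and $y_j^*\in\widehat N_{\varepsilon_j}(a_j;A)$. The limiting normal cone $N(a;A)$ consists of the weak\* limits of such $y_j^*$. The set $A$ is *SNC* at $a$ if every such weak\* null sequence is norm null.

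We put $D_N^*F(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)\}$. Now consider sequences $(x_j^*,y_j^*)$ as above for $\operatorname{gph}F$ at $(\bar x,\bar y)$, with $\|x_j^*\|\to0$.

- $D_M^*F^{-1}(\bar y,\bar x)(0)$ is the set of weak\* limits of such $y_j^*$.
- $F^{-1}$ is *PSNC* if every such weak\* null sequence $y_j^*$ is norm null.

Exchanging the two variables defines the PSNC property of $F$. The mapping $F$ is SNC if its graph is.

The Clarke tangent cone $T_C(a;A)$ consists of all $v$ with $d(u+tv,A)/t\to0$ as $A\ni u\to a$ and $t\downarrow0$. It is closed and convex, and its negative polar is $N_C(a;A)$; see [6]. The definitions and the convex sum rule give
$$N(a;A)\subseteq N_C(a;A),\qquad\widehat N_\varepsilon(a;A)\subseteq N_C(a;A)+\varepsilon\mathbb B^*. \tag{2}$$
The subdifferentials $\partial\varphi(y)$ and $\partial_C\varphi(y)$ consist of all $y^*$ for which $(y^*,-1)$ is a limiting, respectively Clarke, normal to $\operatorname{epi}\varphi$ at $(y,\varphi(y))$.

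We use Ekeland's principle in the following form. Let $f$ be lower semicontinuous on a complete metric space, $f(m_0)\le\inf f+\alpha$ with $\inf f$ finite, and $b>0$. Then some $m$ with $f(m)\le f(m_0)$ and $d(m,m_0)\le\alpha/b$ minimizes $f+b\,d(\cdot,m)$.

## 3 Fragmentability and subdifferentials of scalarization functionals

A set $K\subseteq Y^*$ is *$\varepsilon$-fragmented* if each nonempty subset of $K$ has a nonempty relatively weak\* open subset of norm diameter at most $\varepsilon$. It is *fragmented* if this holds for all $\varepsilon>0$. Weakly compact sets are fragmented, and $Y$ is Asplund if and only if $\mathbb B^*$ is fragmented [15, 16].

**Definition 3.1. (asymptotically fragmented sets).** $A$ is *asymptotically fragmented* at $\bar a\in A$ if there are positive numbers $\varepsilon_n\to0$ and $r_n$, and nonempty convex weak\* compact sets $\mathbb B^*\supseteq K_1\supseteq K_2\supseteq\cdots$, such that $K_n$ is $\varepsilon_n$-fragmented and
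$$d(a-w,A)\le\sigma_{K_n}(w)+\varepsilon_n\|w\|\qquad\text{for }a\in A\cap B(\bar a,r_n),\ \|w\|\le r_n. \tag{3}$$

**Remark 3.2. (some special cases).**

(a) Every closed subset of an Asplund space has this property. Take $K_n=\mathbb B^*$.

(b) In any Banach space, $A$ has the property if $A+C\subseteq A$ for a closed convex cone $C$ with $C^+\cap\mathbb B^*$ fragmented. Indeed, $d(a-w,A)\le d(-w,C)=\sigma_{C^+\cap\mathbb B^*}(w)$.

(c) The property is preserved by translations, by reflection (use $-K_n$) and by finite products (use the products of the sets $K_n$).

The first lemma gives quantitative forms of two standard facts about fragmented compacta; compare [15].

**Lemma 3.3. (compactness and separability).**

(i) If $K_n$ are as in Definition 3.1 and $y_n^*\in K_n$, then $(y_n^*)$ has a weak\* convergent subsequence.

(ii) Let $K\neq\emptyset$ be weak\* compact and $\varepsilon$-fragmented. Let $Y_0\subseteq Y$ be a separable subspace, and put $|y^*|:=\|y^*|_{Y_0}\|$. Then there is a sequence $(a_i)$ in $K$ with $\inf_i|y^*-a_i|\le\varepsilon$ for all $y^*\in K$.

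*Proof.* (i) The set $Q$ of weak\* cluster points of any subsequence is nonempty and lies in every $K_j$. Given $j$, take a weak\* open set $W$ such that $W\cap Q$ is nonempty and has diameter at most $\varepsilon_j$. Choose a weak\* closed neighborhood $W'\subseteq W$ of a point of $W\cap Q$, and keep only the terms lying in $W'$. The new subsequence has all its cluster points in $W\cap Q$. Diagonalization gives a subsequence with a single cluster point, and it converges by compactness.

(ii) Let $\pi$ denote restriction to $Y_0$. Then $\pi(K)$ is weak\* compact and metrizable. Let $W$ be the union of its relatively open subsets that can be covered by countably many sets of diameter at most $\varepsilon$. By the Lindelöf property, $W$ has such a cover too. It suffices to show that $Q:=\pi(K)\setminus W$ is empty.

Otherwise, Zorn's lemma gives a minimal weak\* compact set $P\subseteq K$ with $\pi(P)=Q$. Take a nonempty relatively open $V\subseteq P$ of diameter at most $\varepsilon$. By minimality, the open set $\pi(K)\setminus\pi(P\setminus V)$ is strictly larger than $W$. It lies in $W\cup\pi(V)$, which contradicts the definition of $W$. $\square$

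The next lemma replaces the extremal principle. It says that if each functional in $K$ can be decreased separately, then all of them can be decreased at once. It is a mean value inequality in the spirit of [7]. The proof combines separable reduction, an idea used in [10], with the classical Kadec–Klee renorming device.

**Lemma 3.4. (uniform descent).** Let $M$ be a complete metric space and let $g:M\to Y$ be 1-Lipschitz. Let $K\subseteq\mathbb B^*$ be nonempty, convex, weak\* compact and $\varepsilon$-fragmented. Let $m_0\in M$, $t>0$ and $0<b<c-2\varepsilon$. Assume that, for all $y^*\in K$ and $m\in B(m_0,2t)$, the point $m$ is not a local minimizer of $y^*\circ g+c\,d(\cdot,m)$. Then
$$\sigma_K(g(m)-g(m_0))\le-bt\qquad\text{for some }m\in B(m_0,t).$$

*Proof.* We may assume $g(m_0)=0$. Fix $b'>b$ and $c'$ with $b'+2\varepsilon<c'<c$.

*Step 1: separable reduction.* Let $m\in B(m_0,t)$, $s\in(0,t]$ and $y^*\in K$. Then some $q\in B(m,s)$ satisfies
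$$y^*(g(q)-g(m))<-c's. \tag{4}$$
Otherwise, Ekeland's principle gives $m'$ with $d(m',m)\le c's/c<s$ that minimizes $y^*\circ g+c\,d(\cdot,m')$ on $B(m,s)$. This contradicts the assumption.

By weak\* compactness, there is a finite set $E(m,s)\subseteq B(m,s)$ that contains a solution of (4) for every $y^*\in K$. Choose a countable set $M_0\ni m_0$ that contains $E(m,s)$ for all $m\in M_0\cap B(m_0,t)$ and all rational $s\in(0,t]$. Let $Y_0$ be the closed span of $g(M_0)$, and take $|\cdot|$ and $(a_i)$ from Lemma 3.3(ii).

*Step 2: smoothing.* Choose $\eta>0$ with $4\eta<(b'-b)t$, and put
$$h(y^*):=\sum_{i\ge1}2^{-i}|y^*-a_i|^2,\qquad\psi(y):=\max_{y^*\in K}\big(y^*(y)-\eta h(y^*)\big).$$
The function $h$ is convex and weak\* lower semicontinuous, and $0\le h\le4$ on $K$. Hence the maximum is attained, $\psi$ is 1-Lipschitz, and $\sigma_K-4\eta\le\psi\le\sigma_K$.

Let $y_j\to y$ in $Y_0$, with corresponding maximizers $y_j^*$ and $y^*$. Then $y_j^*(y)-\eta h(y_j^*)\to\psi(y)$. Testing the maximum that defines $\psi(y)$ with the midpoint of $y_j^*$ and $y^*$ gives
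$$\tfrac12h(y_j^*)+\tfrac12h(y^*)-h\big(\tfrac12(y_j^*+y^*)\big)\to0.$$
For each $i$, this expression is at least $2^{-i-2}(|y_j^*-a_i|-|y^*-a_i|)^2$. Thus $|y_j^*-a_i|\to|y^*-a_i|$ for all $i$, and so $\limsup_j|y_j^*-y^*|\le2\varepsilon$. Since $\psi(y_j)-\psi(y)\le y_j^*(y_j-y)$, we obtain
$$\psi(y_j)-\psi(y)\le y^*(y_j-y)+(2\varepsilon+o(1))\|y_j-y\|. \tag{5}$$

*Step 3: conclusion.* Suppose that the assertion fails. Then $\psi\circ g\ge-bt-4\eta$ on $M_1:=\operatorname{cl}M_0\cap B(m_0,t)$, while $\psi(g(m_0))\le0$. By Ekeland's principle, some $m\in M_1$ with $d(m,m_0)\le(bt+4\eta)/b'<t$ minimizes $\psi\circ g+b'd(\cdot,m)$ on $M_1$.

Let $y^*$ be a maximizer for $y=g(m)$. For small rational $s>0$, take $p_s\in M_0$ with $d(p_s,m)\le s^2$. Then take $q_s\in E(p_s,s)$ with $y^*(g(q_s)-g(p_s))<-c's$. For small $s$ we have $q_s\in M_1$, and (5) yields
$$0\le\psi(g(q_s))-\psi(g(m))+b'd(q_s,m)\le(-c'+2\varepsilon+b')s+o(s).$$
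This is impossible. $\square$

Given $F$, $\Theta$ and $(\bar x,\bar y)\in\operatorname{gph}F$, we now put
$$M:=\operatorname{gph}F\times\Theta,\qquad\bar m:=(\bar x,\bar y,0),\qquad g(x,y,\theta):=y+\theta.$$
We call $y^*$ a *$c$-multiplier* if, for some $(x,y,\theta)\in M\cap B(\bar m,c)$,
$$(0,-y^*)\in\widehat N_c((x,y);\operatorname{gph}F)\quad\text{and}\quad-y^*\in\widehat N_c(\theta;\Theta).$$
This is the case if some $m\in M\cap B(\bar m,c)$ locally minimizes $y^*\circ g+c\|\cdot-m\|$ on $M$.

**Theorem 3.5. (multipliers or openness).** Let $\Theta$ be asymptotically fragmented at $0$. Then at least one of the following holds.

(a) There are $c_j\downarrow0$ and a weak\* convergent sequence of $c_j$-multipliers $y_j^*$ with $\|y_j^*\|\ge1/4$.

(b) There are $\ell,r>0$ such that, for all $m\in M\cap B(\bar m,r)$ and $z\in r\mathbb B$, some $m'\in M$ satisfies $g(m')=g(m)+z$ and $\|m'-m\|\le\ell\|z\|$.

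*Proof.* If every $K_n$ contains a $(1/n)$-multiplier of norm at least $1/4$, then (a) follows from Lemma 3.3(i). Otherwise, since the $K_n$ decrease, there are $c\in(0,1]$ and $n$ such that $\varepsilon_n<c/20$ and $K_n$ contains no $c$-multiplier of norm at least $1/4$. Put $r_0:=\min\{c,r_n\}$.

Let $p\in Y$ and $m\in M$ satisfy $w:=g(m)-p\ne0$ and $\|m-\bar m\|+2\|w\|\le r_0$. We claim that some $m^+\in M$ satisfies
$$\|g(m^+)-p\|\le(1-c/16)\|w\|,\qquad\|m^+-m\|\le3\|w\|. \tag{6}$$

Put $t:=\|w\|/4$ and $K:=\{y^*\in K_n\mid y^*(w)\ge t\}$. The elements of $K$ have norm at least $1/4$, so none is a $c$-multiplier. Lemma 3.4 gives $m_1=(x_1,y_1,\theta_1)\in M\cap B(m,t)$ with
$$y^*(g(m_1)-g(m))\le-ct/2\qquad\text{for all }y^*\in K.$$
If $K$ is empty, we take $m_1=m$.

The vector $w_1:=g(m_1)-p$ has norm at most $5t$. We have $y^*(w_1)\le4t-ct/2$ on $K$ and $y^*(w_1)\le2t$ on $K_n\setminus K$. By (3),
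$$d(\theta_1-w_1,\Theta)\le4t-ct/2+5\varepsilon_nt<4t-ct/4.$$
Choose $\theta_2\in\Theta$ with $\|\theta_2-\theta_1+w_1\|\le4t-ct/4$, and put $m^+:=(x_1,y_1,\theta_2)$. Then $g(m^+)-p=\theta_2-\theta_1+w_1$ and $\|m^+-m\|\le10t$. This proves (6).

We finish with a Lyusternik–Graves iteration. Put $\ell:=48/c$ and $r:=r_0/(\ell+3)$. For $m$ and $z$ as in (b), apply (6) repeatedly with $p=g(m)+z$. The steps have total length at most $\ell\|z\|$, so the condition for (6) holds at every stage. The process stops at, or converges to, the required point $m'$. $\square$

Outside Asplund spaces, limiting normals may be too scarce to describe a set. The next result extends the Asplund space representation [13, Theorem 3.57] to our class.

**Proposition 3.6. (recovery of Clarke normals).** If $\Theta$ is asymptotically fragmented at $0$, then $N_C(0;\Theta)=\operatorname{cl}^*\operatorname{co}N(0;\Theta)$.

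*Proof.* By (2) and the bipolar theorem, it suffices to show that every unit vector $v$ in the negative polar of $N(0;\Theta)$ belongs to $T_C(0;\Theta)$.

Fix $\eta\in(0,1)$ and put $P_n:=\{y^*\in K_n\mid-y^*(v)\ge\eta\}$. By Lemma 3.3(i), there are $c\in(0,1]$ and $n$ such that $-P_n$ meets no set $\widehat N_c(\theta;\Theta)$ with $\theta\in\Theta\cap c\mathbb B$. Increasing $n$, we may assume $\varepsilon_n\le\min\{c/5,\eta\}$. Put $r:=\min\{c,r_n\}/2$.

Let $\theta\in\Theta\cap r\mathbb B$ and $0<s\le\eta r/3$. Lemma 3.4, applied to the inclusion of $\Theta$ into $Y$, gives $\theta'\in\Theta\cap B(\theta,s)$ with $y^*(\theta'-\theta)\le-cs/2$ on $P_n$. If $P_n$ is empty, we take $\theta'=\theta$. Consider
$$\Phi(y^*,\lambda):=y^*(\theta'-\theta-\lambda v)-2\eta\lambda\qquad\text{on }K_n\times[cs/4,\,2s/\eta].$$
We have $\Phi(y^*,cs/4)\le-cs/4$ on $P_n$ and $\Phi(y^*,2s/\eta)\le-s$ on $K_n\setminus P_n$. By the minimax theorem, a single $\lambda\in[cs/4,2s/\eta]$ satisfies $\Phi(\cdot,\lambda)\le-cs/4$ on $K_n$. Now (3), used at $\theta'$, gives
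$$d(\theta+\lambda v,\Theta)\le2\eta\lambda-cs/4+\varepsilon_n(s+\lambda)<3\eta\lambda.$$

Let $\|\theta\|\le r/2$ and $0<t\le r/8$. Replace $\theta$ by a point of $\Theta$ within $3\eta\lambda$ of $\theta+\lambda v$, and repeat as long as the sum of the numbers $\lambda$ does not exceed $t$. All iterates stay in $r\mathbb B$. For the initial point we obtain $d(\theta+tv,\Theta)\le3\eta t+2s/\eta$. Let $s\downarrow0$. As $\eta$ was arbitrary, $v\in T_C(0;\Theta)$. $\square$

**Theorem 3.7. (subdifferentials and Lipschitz behavior in Banach spaces).** Let $\mathbf k\in\operatorname{dir}(A)$, $\varphi:=\varphi_{A,\mathbf k}$, $\bar y\in\operatorname{dom}\varphi$ and $\bar v:=\varphi(\bar y)\mathbf k-\bar y$.

(i) For $N_\bullet\in\{\widehat N,N,N_C\}$, $\bar t\ge\varphi(\bar y)$ and $\lambda\in\mathbb R$,
$$\{y^*\mid(y^*,-\lambda)\in N_\bullet((\bar y,\bar t);\operatorname{epi}\varphi)\}=H_\lambda(\mathbf k)\cap\big(-N_\bullet(\bar t\mathbf k-\bar y;A)\big).$$

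If $A$ is asymptotically fragmented at $\bar v$, then also:

(ii) $\partial_C\varphi(\bar y)=H_1(\mathbf k)\cap(-\operatorname{cl}^*\operatorname{co}N(\bar v;A))$. Moreover, $\partial\varphi(\bar y)\ne\emptyset$ if and only if $\partial_C\varphi(\bar y)\neq\emptyset$.

(iii) $\varphi$ is Lipschitz near $\bar y$ if and only if $A$ is SNC at $\bar v$ and $H_0(\mathbf k)\cap N(\bar v;A)=\{0\}$.

Part (i) is the formula of [4, Theorem 3.1], which carries over without any new idea. Parts (ii) and (iii) show that the formula remains informative, and (iii) extends [4, Theorem 3.6].

*Proof.* (i) The linear automorphism $(y,t)\mapsto(t\mathbf k-y,t)$ maps $\operatorname{epi}\varphi$ onto $A\times\mathbb R$. Each of the three normal cones transforms by its adjoint.

(ii) The formula follows from (i) and Proposition 3.6. Since $\mathbf k\in T_C(\bar v;A)$, we have $y^*(\mathbf k)\ge0$ on $-N(\bar v;A)$. So $\partial\varphi(\bar y)=\emptyset$ forces $N(\bar v;A)\subseteq H_0(\mathbf k)$, and then $\partial_C\varphi(\bar y)=\emptyset$. The converse follows from (2).

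(iii) Let $\varphi$ be $L$-Lipschitz near $\bar y$, and hence near $-\bar v$. Then $a+t(u+L\mathbf k)\in A$ for $a\in A$ near $\bar v$, $u\in\mathbb B$ and small $t>0$. Thus $-y^*\in\widehat N_\varepsilon(a;A)$ implies
$$\|y^*\|\le Ly^*(\mathbf k)+\varepsilon(1+L\|\mathbf k\|),$$
which gives both conditions.

Conversely, apply Theorem 3.5 at the origin with $X=\{0\}$, $F(0)=\mathbb R\mathbf k$ and $\Theta=A-\bar v$. A $c$-multiplier satisfies $|y^*(\mathbf k)|\le c\|\mathbf k\|$, so the two conditions exclude (a). By (b), for $a\in A$ near $\bar v$ and small $z$, there is $\tau$ with $a+z-\tau\mathbf k\in A$ and $|\tau|\le\ell\|z\|/\|\mathbf k\|$. Hence
$$\varphi(y-z)\le\varphi(y)+\ell\|z\|/\|\mathbf k\|$$
whenever $\varphi(y)\mathbf k-y$ is near $\bar v$. The case $y=\bar y$ and lower semicontinuity show that $\varphi$ is continuous at $\bar y$. The inequality therefore applies to all $y$ near $\bar y$. $\square$

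## 4 Application to set-valued optimization problems

We first show that minimality excludes openness. This is a nonseparation argument of the kind used in transversality theory; compare [5].

**Proposition 4.1. (minimality excludes openness).** Let $\Theta$ admit approximate shifts, and let $(\bar x,\bar y)$ be a $\Theta$-minimal solution of $F$. Then condition (b) of Theorem 3.5 fails.

*Proof.* Suppose that (b) holds. Take $z_j$ from Definition 2.1 and put $\beta_j:=d(-z_j,\Theta)\in(0,\|z_j\|]$. For large $j$, there is $(x_j,y_j,\theta_j)\in M$ within $\ell\|z_j\|$ of $\bar m$ such that $y_j+\theta_j=\bar y-z_j$. In particular,
$$\|y_j-\bar y\|=\|z_j+\theta_j\|\ge\beta_j.$$
Definition 2.1 provides $\theta_j'=\theta_j+z_j+e_j\in\Theta$ with $\|e_j\|=o(\beta_j)$. Then $(x_j,y_j,\theta_j')\to\bar m$ and $g(x_j,y_j,\theta_j')=\bar y+e_j$.

A second use of (b) gives $(x_j'',y_j'',\theta_j'')\in M$ with $y_j''+\theta_j''=\bar y$ and $\|y_j''-y_j\|\le\ell\|e_j\|$. Minimality forces $y_j''=\bar y$. Hence $\beta_j\le\ell\|e_j\|=o(\beta_j)$, a contradiction. $\square$

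**Theorem 4.2. (Fermat rule in Banach spaces).** Let $X$ and $Y$ be Banach spaces, and let $(\bar x,\bar y)$ be a $\Theta$-minimal solution of a closed-graph mapping $F:X\rightrightarrows Y$. Assume that

(H1) $\Theta$ is closed, is asymptotically fragmented at $0$, and admits approximate shifts;

(H2) $\Theta$ is SNC at $0$, or $F^{-1}$ is PSNC at $(\bar y,\bar x)$.

Then the Fermat rule (1) holds. If, in addition, $\mathbf k\in T_C(0;\Theta)$ and

(H3) $D_M^*F^{-1}(\bar y,\bar x)(0)\cap N(0;\Theta)\cap H_0(\mathbf k)=\{0\}$,

then (1) holds with $y^*(\mathbf k)=1$.

*Proof.* By Proposition 4.1, alternative (a) of Theorem 3.5 holds. Let $y^*$ be the weak\* limit of the multipliers $y_j^*$. By definition, $-y^*$ belongs to $N(0;\Theta)$ and to $D_M^*F^{-1}(\bar y,\bar x)(0)$. If $y^*=0$, either condition in (H2) gives $\|y_j^*\|\to0$, which is false. This proves (1).

If $\mathbf k\in T_C(0;\Theta)$, then $y^*(\mathbf k)\ge0$ by (2). Condition (H3) excludes equality, and we rescale $y^*$. $\square$

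For a constraint set $\Omega\subseteq X$, let $F_\Omega$ be the mapping with graph $\operatorname{gph}F\cap(\Omega\times Y)$. The next result is the Banach space counterpart of [4, Theorem 4.10].

**Theorem 4.3. (necessary conditions under a geometric constraint).** Let $(\bar x,\bar y)$ be a $\Theta$-minimal solution of $F_\Omega$. Assume (H1), and let $\Omega$ be asymptotically fragmented at $\bar x$. Assume also one of the following at the reference points:

(a) $\Theta$ and $\Omega$ are SNC;

(b) $\Theta$ is SNC and $F$ is PSNC;

(c) $\Omega$ is SNC and $F^{-1}$ is PSNC;

(d) $F$ is SNC.

Then there is $(x^*,y^*)\ne0$ with
$$x^*\in N(\bar x;\Omega),\qquad-x^*\in D_N^*F(\bar x,\bar y)(y^*),\qquad y^*\in-N(0;\Theta).$$
More precisely, $(x^*,y^*)$ is a weak\* limit of pairs satisfying
$$-(x_j^*,y_j^*)\in\widehat N_{c_j}((x_j,y_j);\operatorname{gph}F),\quad x_j^*\in\widehat N_{c_j}(u_j;\Omega),\quad-y_j^*\in\widehat N_{c_j}(\theta_j;\Theta), \tag{7}$$
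where $c_j\downarrow0$ and $(x_j,y_j,u_j,\theta_j)\to(\bar x,\bar y,\bar x,0)$. If $\mathbf k\in T_C(0;\Theta)$ and every such limit with $y^*(\mathbf k)=0$ is zero, then we can take $y^*(\mathbf k)=1$.

*Proof.* Apply Theorem 3.5 in the image space $X\times Y$, to the mapping on $\{0\}$ with value $\operatorname{gph}F$ and to the set $(\bar x-\Omega)\times\Theta$. This set is asymptotically fragmented at $0$ by Remark 3.2(c).

The openness alternative concerns the map $(x,y,u,\theta)\mapsto(x+\bar x-u,\,y+\theta)$ on $\operatorname{gph}F\times\Omega\times\Theta$. Used at points with $u=x$ and with increments $(0,z)$, it would give the openness alternative for $F_\Omega$ and $\Theta$. Proposition 4.1 rules this out.

We therefore obtain a weak\* convergent sequence satisfying (7) with $\|(x_j^*,y_j^*)\|\ge1/4$. If its limit were zero, each of (a)–(d) would force norm convergence to zero. The normalization follows as in Theorem 4.2. $\square$

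**Remark 4.4. (comparison with [4]).** By Remarks 2.2(a) and 3.2(a), Theorem 4.2 contains [4, Theorem 4.5], with two points of interpretation.

- The qualification condition is taken with the signs used in the proof of that theorem and in [4, Remark 4.6(a)].
- The equality $\varphi_{\Theta,\mathbf k}(0)=0$, used in the proof of [4, Proposition 4.2], is read as a hypothesis. Without it, $\Theta=[-1,\infty)$ and $F\equiv\{0\}$ give a counterexample.

Example 2.3 shows that Theorem 4.2 covers further domination sets even in $\mathbb R^3$.

## 5 Exactness of the assumptions

**Definition 5.1. (subsmooth sets [1]).** Let $\mu(s)\in[0,1]$ be the least nonnegative number such that
$$\theta^*(\theta'-\theta)\le\mu(s)\|\theta'-\theta\|\qquad\text{for }\theta,\theta'\in\Theta\cap s\mathbb B,\ \theta^*\in N_C(\theta;\Theta)\cap\mathbb B^*.$$
The set $\Theta$ is *subsmooth* at $0$ if $\mu(s)\to0$ as $s\downarrow0$. Subsmoothness at other points is defined by translation.

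Closed convex sets and prox-regular sets are subsmooth. In the next two lemmas, $\Theta$ is subsmooth at $0$, and we put
$$\omega(s):=s^2+\int_0^{2s}\mu(\tau)\,d\tau,\qquad K_n:=\{y^*\in\mathbb B^*\mid\forall\theta\in\Theta:\ y^*(-\theta)\le\omega(\|\theta\|)+1/n\}.$$
Since $\mu$ is nondecreasing, $\omega$ is convex and $\omega(s)>s\mu(s)$ for $s>0$. The Lipschitz constant of $\omega$ on $[0,s]$ tends to zero with $s$. The sets $K_n$ are convex, weak\* compact and decreasing, and they contain $0$.

**Lemma 5.2. (canonical dual sets).**

(i) If $\theta_1\in\Theta$ and $\|\theta_1\|\le1/(2n)$, then $-N_C(\theta_1;\Theta)\cap\mathbb B^*\subseteq K_n$.

(ii) If $\Theta$ is not asymptotically fragmented at $0$, then
$$\text{there is }\delta\in(0,1/2)\text{ such that no }K_n\text{ is }4\delta\text{-fragmented.} \tag{8}$$

*Proof.* (i) Let $\theta^*\in N_C(\theta_1;\Theta)\cap\mathbb B^*$ and $\theta\in\Theta$. If $\|\theta\|\le\|\theta_1\|$, then $\theta^*(\theta)\le\|\theta_1\|$. Otherwise,
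$$\theta^*(\theta)\le\|\theta_1\|+\mu(\|\theta\|)(\|\theta\|+\|\theta_1\|)\le2\|\theta_1\|+\omega(\|\theta\|).$$

(ii) Let $0<r\le1/(6n)$, $\theta\in\Theta\cap r\mathbb B$, $\|w\|\le r$ and $\eta>0$. Put $y:=\theta-w$. Ekeland's principle gives $\theta_1\in\Theta$ with $\|\theta_1-y\|\le\|w\|$ that minimizes $\|\cdot-y\|+\eta\|\cdot-\theta_1\|$ on $\Theta$.

At a minimizer of a Lipschitz function $f$ on $\Theta$ we have $0\in\partial_Cf+N_C$; see [6]. Hence there are $u^*\in\mathbb B^*$ with $u^*(\theta_1-y)=\|\theta_1-y\|$ and $v^*\in-N_C(\theta_1;\Theta)$ with $\|v^*-u^*\|\le\eta$.

Put $y^*:=v^*/(1+\eta)$. Then $\|y^*-u^*\|\le2\eta$. Since $\|\theta_1-\theta\|\le2\|w\|$ and $\|\theta_1\|\le3r$, part (i) gives $y^*\in K_n$. Therefore
$$d(y,\Theta)\le y^*(\theta_1-\theta)+y^*(w)+2\eta\|w\|\le\sigma_{K_n}(w)+2(\mu(3r)+\eta)\|w\|.$$
Thus (3) holds with any prescribed $\varepsilon_n>0$ if $r_n$ is small enough. If (8) fails, the decreasing sets $K_n$ are $\varepsilon_n$-fragmented for some $\varepsilon_n\to0$. Then $\Theta$ is asymptotically fragmented at $0$. $\square$

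The following construction adapts the use of rough norms in non-Asplund spaces (see [14] and [13, Section 2.2]) to a prescribed set $\Theta$.

**Lemma 5.3. (minimal points without normals).** Suppose that (8) holds or that $\Theta$ is not SNC at $0$. Then there is a closed set $\Xi\subseteq Y$ with
$$\Xi\cap(-\Theta)=\{0\}\qquad\text{and}\qquad N(0;\Xi)=\{0\}.$$
Under (8), $\Xi$ can also be chosen SNC at $0$.

*Proof.* In each case we shall choose $\beta>0$, nonempty sets $L_n\subseteq K_n$ and unit vectors $v_n$ with $y^*(v_n)\ge\beta$ on $L_n$. We then put
$$\Xi_n:=\{y\mid\sigma_{L_n}(y)\ge2\omega(\|y\|)+1/n\},\qquad\Xi:=\operatorname{cl}\bigcup_n\Xi_n.$$
For large $n$ we have $2v_n/(\beta n)\in\Xi_n$, so $0\in\Xi$. For $y\in\Xi_n$ and $\theta\in\Theta$, the inclusion $L_n\subseteq K_n$ gives
$$2\omega(\|y\|)\le\omega(\|\theta\|)+\|y+\theta\|.$$
This inequality extends to all $y\in\Xi$ and shows that $\Xi\cap(-\Theta)=\{0\}$.

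We next record a test for normals. Fix $\gamma,R>0$. Let $\xi\in\Xi$ lie in a sufficiently small neighborhood of $0$, which depends only on $\gamma$ and $R$. Let $\xi^*\in\widehat N_\varepsilon(\xi;\Xi)$ with $\varepsilon>0$. For $s>0$, choose $n=n(s)$ and $\xi_s\in\Xi_n$ with $\|\xi_s-\xi\|\le s^2$. For all small $s$,
$$\|w\|\le R,\quad\sigma_{L_n}(\xi_s+sw)\ge\sigma_{L_n}(\xi_s)+\gamma s\quad\Longrightarrow\quad\xi^*(w)\le2\varepsilon R. \tag{9}$$
Indeed, $2\omega(\|\cdot\|)$ is $(\gamma/R)$-Lipschitz near $0$, so $\xi_s+sw\in\Xi_n$. The definition of $\varepsilon$-normals then gives (9).

*Case 1: condition (8) holds.* Each $K_n$ has a nonempty subset $S_n$ whose nonempty relatively weak\* open subsets all have diameter greater than $4\delta$. In particular, $S_n$ has an element of norm greater than $2\delta$. Choose a unit vector $v_n$ such that
$$L_n:=\{y^*\in S_n\mid y^*(v_n)>2\delta\}\neq\emptyset.$$
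The set $L_n$ inherits the diameter property.

We use (9) with $\gamma=\delta/4$ and $R=2+1/\delta$, and write $v=v_n$. The slice $\{y^*\in L_n\mid y^*(\xi_s)>\sigma_{L_n}(\xi_s)-\gamma s\}$ has a nonempty relatively open part on which $y^*(v)$ varies by at most $\delta^2$. Take $a,b$ in this part and a unit vector $h$ with $(a-b)(h)>4\delta$. Put
$$e:=h-\frac{a(h)+b(h)}{2a(v)}\,v.$$
The coefficient of $v$ has absolute value at most $1/(2\delta)$. Hence $a(e)>2\delta$ and $b(e)<-3\delta/2$.

For an arbitrary $u\in\mathbb B$, define
$$w_+:=e-\delta v,\qquad w_-:=-e-\delta v,\qquad w_0:=u+v/\delta.$$
These vectors have norm at most $R$, and each of $a(w_+)$, $b(w_-)$ and $a(w_0)$ is at least $\delta/2$. So all three satisfy the premise of (9). Since $u=w_0+(w_++w_-)/(2\delta^2)$, we conclude that
$$\|\xi^*\|\le2R(1+\delta^{-2})\,\varepsilon.$$
Thus $N(0;\Xi)=\{0\}$, and $\Xi$ is SNC at $0$.

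*Case 2: $\Theta$ is not SNC at $0$.* By (2) and Lemma 5.2(i), there is a weak\* null sequence of unit functionals $y_n^*\in K_n$. Take $L_n:=\{y_n^*\}$ and unit vectors $v_n$ with $y_n^*(v_n)\ge1/2$.

Fix $u\in\mathbb B$ and $\eta\in(0,1)$. Points of $\Xi_n$ have norm at least $1/n$. Hence, for $\xi$ near $0$ and small $s$, the index $n=n(s)$ is so large that $|y_n^*(u)|\le\eta/4$. Using (9) with $w=u+\eta v_n$, $\gamma=\eta/4$ and $R=2$, we obtain
$$\xi^*(u)\le\eta\|\xi^*\|+4\varepsilon.$$
Weak\* convergent sequences are bounded, and $\eta$ is arbitrary. So every element of $N(0;\Xi)$ is nonpositive at every $u\in\mathbb B$, and hence is zero. $\square$

We say that $\Theta$ has the *Fermat property* if (1) holds at every $\Theta$-minimal solution of every closed-graph mapping from a Banach space into $Y$.

**Theorem 5.4. (characterizations for subsmooth sets).** Let $X$ and $Y$ be Banach spaces. Let $\Theta\subseteq Y$ and $\Omega\subseteq X$ be closed and subsmooth at $0\in\Theta$ and $\bar x\in\Omega$, respectively.

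(i) $\Theta$ has the Fermat property if and only if $\Theta$ is asymptotically fragmented at $0$, $\Theta$ is SNC at $0$, and $T_C(0;\Theta)$ is not a linear subspace.

(ii) Suppose that $T_C(0;\Theta)$ is not a linear subspace. Then (1) holds at all $\Theta$-minimal solutions of closed-graph mappings at which (H2) is satisfied if and only if $\Theta$ is asymptotically fragmented at $0$.

(iii) The inclusion $0\in\partial f(\bar x)+N(\bar x;\Omega)$ holds for every locally Lipschitz $f:X\to\mathbb R$ that attains its minimum over $\Omega$ at $\bar x$ if and only if $\Omega$ is asymptotically fragmented at $\bar x$.

*Proof.* Put $T:=T_C(0;\Theta)$. Subsmoothness gives $N_C(0;\Theta)\subseteq\widehat N(0;\Theta)$.

*Sufficiency in (i) and (ii).* Choose $\mathbf k\in T$ with $-\mathbf k\notin T$. Some $\theta^*\in N_C(0;\Theta)$ satisfies $\theta^*(-\mathbf k)>0$. Since $\theta^*$ is a regular normal, $\liminf_{t\downarrow0}d(-t\mathbf k,\Theta)/t>0$. So $\Theta$ admits approximate shifts by Remark 2.2(c), and Theorem 4.2 applies.

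*Necessity in (i) and (ii).* We use constant mappings $F\equiv\Xi$ on $\mathbb R$. If $\Xi\cap(-\Theta)=\{0\}$, then $(0,0)$ is $\Theta$-minimal, and (1) requires $N(0;\Xi)\cap N(0;\Theta)\ne\{0\}$.

If $\Theta$ is not asymptotically fragmented at $0$, Lemmas 5.2 and 5.3 give a counterexample. There $\Xi$ is SNC, so $F^{-1}$ is PSNC and (H2) holds. This completes (ii). If $\Theta$ is not SNC at $0$, Lemma 5.3 again gives a counterexample.

It remains to treat the case where $\Theta$ is SNC at $0$ and $T$ is a subspace. By the Josefson–Nissenzweig theorem [9, Chapter XII], the dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. Since $(Y/T)^*=T^\perp\subseteq\widehat N(0;\Theta)$, the subspace $T$ has finite codimension. Let $E$ be a complement of $T$. For $\theta\in\Theta$,
$$d(\theta,T)=\sigma_{T^\perp\cap\mathbb B^*}(\theta)\le\mu(\|\theta\|)\|\theta\|,$$
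whereas $d(\cdot,T)$ is a norm on the finite-dimensional space $E$. Hence $\Xi:=E\cap r\mathbb B$ meets $-\Theta$ only at $0$ when $r>0$ is small. Finally, $N(0;\Xi)\cap N(0;\Theta)\subseteq E^\perp\cap T^\perp=\{0\}$.

*Sufficiency in (iii).* Let $f$ be $L$-Lipschitz near $\bar x$. Every $\varepsilon$-normal $(x^*,\lambda)$ to $\operatorname{epi}f$ near $(\bar x,f(\bar x))$ satisfies $\|x^*\|\le L|\lambda|+\varepsilon(1+L)$. So Theorem 4.3(b), including its last assertion, applies to $F(x)=[f(x),\infty)$ with domination set $\mathbb R_+$ and $\mathbf k=1$.

*Necessity in (iii).* Assume that $\bar x=0$ and that $\Omega$ is not asymptotically fragmented there. Construct $\omega$, $\delta$ and $L_n$ as in Case 1 of Lemma 5.3, with $-\Omega$ in place of $\Theta$. Put
$$q:=\sup_n(\sigma_{L_n}-1/n),\qquad f:=\omega(\|\cdot\|)-q.$$
Then $f$ is locally Lipschitz, $f(0)=0$, and $f\ge0$ on $\Omega$.

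Given $x$ and $s>0$, the slice $\{x^*\in L_n\mid x^*(x)-1/n>q(x)-\delta s\}$ is nonempty for some $n$. Its diameter exceeds $4\delta$. So there is a unit vector $h$ with $q(x+sh)+q(x-sh)\ge2q(x)+2\delta s$. For small $x$ and $s$, it follows that
$$f(x+sh)+f(x-sh)\le2f(x)-\delta s.$$
Let $(x^*,-\lambda)$ be an $\varepsilon$-normal to $\operatorname{epi}f$ at $(x,\alpha)$, with $\varepsilon>0$ and $x$ small. Test it with the two points $(x\pm sh,\ \alpha+f(x\pm sh)-f(x))$, which lie within $3s$ of $(x,\alpha)$. Adding the two inequalities for small $s$ gives $\lambda\delta\le12\varepsilon$. Hence $\partial f(0)=\emptyset$. $\square$

**Corollary 5.5. (ordering cones).** A closed convex cone $C$ in a Banach space has the Fermat property if and only if $C$ is not a linear subspace, $C$ is SNC at $0$, and $C^+\cap\mathbb B^*$ is fragmented.

*Proof.* We have $T_C(0;C)=C$. In view of Theorem 5.4(i) and Remark 3.2(b), only the necessity of the last condition needs proof. Every $K_n$ contains $C^+\cap\mathbb B^*$. If this set is not fragmented, then (8) holds, and Lemma 5.3 gives a counterexample. $\square$

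**Example 5.6.** Solid convex cones are SNC [13, Proposition 1.25 and Theorem 1.26]. For proper solid cones, therefore, only fragmentability matters.

(a) The nonnegative cone of $C[0,1]$ lacks the Fermat property. The Dirac measures are at mutual distance $2$, and none of them is weak\* isolated.

(b) The nonnegative cone of the non-Asplund space $C^1[0,1]$ has the Fermat property. Its positive functionals of norm at most one are measures of mass at most one. They form a norm compact set, because $C^1[0,1]$ embeds compactly into $C[0,1]$.

(c) In $L^p[0,1]$, consider the solid cone $C=\{y\mid\int y_+\ge2\int y_-\}$. Its dual cone is generated by $D=\{\xi\mid1\le\xi\le2\}$.

- For $1<p<\infty$, the space is Asplund.
- For $p=\infty$, the set $D$ is weakly compact in $L^1\subseteq(L^\infty)^*$, and so is $C^+\cap\mathbb B^*$.
- For $p=1$, the set $D$ is a ball in the dual of a non-Asplund space, so it is not fragmented.

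Thus $C$ has the Fermat property exactly for $1<p\le\infty$.

## 6 Conclusions

The limiting optimality conditions of [4] remain valid when the Asplund property of the spaces is replaced by asymptotic fragmentability of the domination and constraint sets. The scalarization direction can be replaced by approximate shifts. For subsmooth sets, asymptotic fragmentability is also necessary, and Theorem 5.4 characterizes the Fermat property completely. For sets that are not subsmooth, we have proved sufficiency only.
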